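\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\EFP}{\mathrm{EFP}}
\newcommand{\ETP}{\mathrm{ETP}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bp}{\bm{\phi}}

\title{A Short Proof of the Optimality of the $\rho$-BH Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\rho$-BH procedure of Qin, Gang and Xia orders hypotheses by weighted likelihood ratios and chooses a cutoff by a Benjamini--Hochberg rule. Their main theorem says that its oracle version asymptotically maximizes the expected number of true positives subject to control of the marginal false discovery rate (mFDR). The existing proof goes through the convergence of the random cutoff. In this article, we give a proof that uses only the Neyman--Pearson comparison and Chebyshev's inequality, both at a single deterministic cutoff. The printed theorem leaves out two regularity conditions, continuity and uniformity in the number of tests, on which its proof relies. We state these conditions, show that they ask for no more than that proof uses, and give examples in which the conclusion fails without either one. We also give a short proof of the accompanying mFDR guarantees, for the oracle and data-driven procedures, under weaker assumptions.
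\end{abstract}

\section{Introduction}

Studies in genomics and brain imaging test thousands of hypotheses at once, and each test often comes with a covariate that says something about its chance of being a signal. The usual aim is to find as many signals as possible while keeping the false discovery rate (FDR; \citealp{benjamini1995}), or its marginal version (mFDR), below a level $\alpha$.

In the two-group model, the best rule under an mFDR constraint thresholds the local false discovery rate (Lfdr) \citep{sun2007,cai2019}. The $\rho$-BH procedure of \citet{qin2023}, referred to below as QGX, imitates this ranking but calibrates its cutoff with null distributions, so that its validity does not depend on a correct alternative density. The main result of QGX is that this robustness costs no power asymptotically when the model is correctly specified. It is their Theorem 6, whose homogeneous case is their Theorem 1. The proof rewrites the algorithm in threshold form, shows that the population mFDR curve is strictly increasing, and identifies an oracle threshold by a Lagrange multiplier. It then approximates the curve uniformly, inverts it to obtain convergence of the random threshold, and transfers this convergence to the power.

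Several earlier results are close. For identically distributed tests, \citet{genovese2002} find the limit of the Benjamini--Hochberg (BH) threshold. \citet[Proposition 3.2]{chi2008} shows that BH applied to likelihood ratio p-values is asymptotically most powerful within a class of FDR controlling rules, and \citet{nie2023} show that an oracle BH procedure attains the optimal tradeoff between marginal error rates. For heterogeneous tests, the closest work is \citet[Theorem 4.2]{roquain2009}. They use Hoeffding's inequality to compare a step-up procedure of Neyman--Pearson type with all weighted BH procedures in finite samples. Their bound assumes concave alternative distributions, and its error terms depend on the number of tests and on how certain population curves cross the diagonal. Power comparisons between procedures run at two nearby levels appear in \citet{mary2022} and \citet{marandon2024}.

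This article makes three contributions. First, we prove optimality without locating the random threshold or constructing the oracle one. Two of the ingredients are classical: the Neyman--Pearson comparison, and the fact that a step-up procedure rejects everything below any cutoff that passes its test \citep[e.g.,][]{genovese2002,storey2004,roquain2009}. We apply both at one cutoff, read off from the competing rule. Against a rule with mFDR at most $\beta<\alpha$, the procedure then loses at most $\alpha\beta/(\alpha-\beta)^2$ expected true positives, whatever the number of tests. A small perturbation of the competitor closes the gap between $\beta$ and $\alpha$.

Second, we clarify the hypotheses. Read literally, Theorem 6 of QGX is false, and the ratio of powers can even tend to zero. We prove its full conclusion, against all asymptotically valid rules, under its printed assumption and two conditions that its proof already uses.

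Third, we derive the mFDR guarantees in Theorems 5 and 7 of QGX from one exponential moment bound, with no assumption on the shape of the mFDR curve.

The rest of the article is arranged as follows. Section \ref{sec:method} sets up the problem and states the results. Section \ref{sec:ex} gives the two counterexamples, and Section \ref{sec:disc} contains further discussion. The proofs are in the Appendix, where Sections \ref{pf:prop1} and \ref{pf:thm1} form the complete proof of optimality.

\section{Methodology}\label{sec:method}

We first recall the model and the procedure. Sections \ref{sec:finite} and \ref{sec:opt} treat power, and Section \ref{sec:valid} treats error control.

\subsection{Problem formulation}

We test $H_{0,i}:\theta_i=0$ against $H_{1,i}:\theta_i=1$, $i=1,\ldots,m$, at a fixed level $\alpha\in(0,1)$. The pairs $(X_i,\theta_i)$ are independent, with
\begin{equation}\label{model}
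\theta_i\sim\mathrm{Ber}(\pi(s_i)),\qquad X_i\mid\theta_i\sim(1-\theta_i)f_0(\cdot|s_i)+\theta_if_1(\cdot|s_i).
\end{equation}
All probabilities are conditional on the covariates $s_i$, and the model may change with $m$. A rule is a function $\bd\in[0,1]^m$ of the observations, where $\delta_i$ is the probability of rejecting $H_{0,i}$. Its expected numbers of rejections, false positives and true positives are
\[
\ER(\bd)=E\sum_i\delta_i,\qquad \EFP(\bd)=E\sum_i(1-\theta_i)\delta_i,\qquad \ETP(\bd)=\ER(\bd)-\EFP(\bd).
\]
Let $\mFDR(\bd)=\EFP(\bd)/\ER(\bd)$, with $0/0=0$. A sequence of rules is \emph{valid} if $\limsup_{m}\mFDR(\bd)\le\alpha$.

The $\rho$-BH procedure (Algorithm 3 of QGX) takes predetermined densities $g(\cdot|s_i)$ and weights $w_i>0$. It forms $\rho_i=f_0(X_i|s_i)/g(X_i|s_i)$ and $q_i=\rho_i/w_i$. With $c_i$ the null distribution function of $\rho_i$, let
\begin{equation}\label{eq:V}
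V(x)=\sum_i\{1-\pi(s_i)\}c_i(w_ix)=\sum_iP(\theta_i=0,\ q_i\le x).
\end{equation}
The procedure sorts the $q_i$ increasingly, computes $k=\max\{j:V(q_{(j)})\le\alpha j\}$, and rejects $H_{0,i}$ when $q_i\le q_{(k)}$. If there is no such $j$, then $k=0$ and nothing is rejected.

The oracle version, denoted by $\bd_\rho$, uses $g=f_1$ and $w_i=\pi(s_i)/\{1-\pi(s_i)\}$. In that case $L_i=q_i/(1+q_i)$ is the Lfdr, $P(\theta_i=0\mid X_1,\ldots,X_m)$, so every rule satisfies
\begin{equation}\label{eq:efp}
\EFP(\bd)=E\sum_iL_i\delta_i.
\end{equation}
For $t\in[0,1]$, define
\[
\delta_i^t=\I(L_i\le t),\qquad r(t)=\ER(\bd^t),\qquad v(t)=\EFP(\bd^t).
\]
Since $V(q_i)=v(L_i)$, the rule $\bd_\rho$ rejects $H_{0,i}$ when
\begin{equation}\label{eq:rule}
L_i\le L_{(k)},\qquad k=\max\{j:v(L_{(j)})\le\alpha j\}.
\end{equation}

\subsection{Motivation and a finite-sample power bound}\label{sec:finite}

Consider a cutoff $t$ whose mFDR is below $\alpha$ by a fixed margin. The rule $\bd_\rho$ makes all the rejections of $\bd^t$ unless their number falls short of its mean $r(t)$ by a fixed fraction. That event has probability $O(1/r(t))$, and on it fewer than $r(t)$ rejections are lost. The two factors cancel, which leads to the following bound.

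\begin{proposition}\label{prop1}
Let $\bp$ be a rule with $\mFDR(\bp)\le\beta<\alpha$ and $\ER(\bp)=r(t)$ for some $t\in[0,1]$. Then
\[
\ETP(\bd_\rho)\ge\ETP(\bp)-\frac{\alpha\beta}{(\alpha-\beta)^2}.
\]
\end{proposition}

\subsection{Asymptotic optimality}\label{sec:opt}

To apply Proposition \ref{prop1} to a valid rule, we must lower its mFDR slightly. The room for doing so comes from the hypotheses with $L_i<\alpha$, and is measured by
\[
S=E\sum_i(\alpha-L_i)_+=\alpha r(\alpha)-v(\alpha).
\]

\begin{theorem}\label{thm1}
Under Model \eqref{model}, suppose that
\begin{enumerate}
\item[(C1)] $r(\alpha)\to\infty$ as $m\to\infty$;
\item[(C2)] no $L_i$ has an atom in $(\alpha,1]$;
\item[(C3)] $r(b)=O(S)$ for some constant $b\in(\alpha,1]$.
\end{enumerate}
Then $\ETP(\bd_\rho)\ge\{1-o(1)\}\ETP(\bd)$ for every valid sequence of rules $\bd$.
\end{theorem}

\begin{remark}
Condition (C1) is Assumption (A8) of QGX, and becomes their (A1) in the homogeneous model. If $\pi,f_0,f_1$ depend on neither $i$ nor $m$, then (C3) holds as soon as $P(L_1<\alpha)>0$. For continuously distributed $\rho$-values this follows from (C1), so their Theorem 1 is recovered with no further condition. In general, (C3) holds whenever $S$ is of order $m$. It also allows sparse signals: since $S\ge(\alpha-a)r(a)$, it is enough that $r(b)=O(r(a))$ for some constants $a<\alpha<b$.
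\end{remark}

Conditions (C2) and (C3) do not appear in the statement of QGX, but their proof depends on both. Write $Q(t)=v(t)/r(t)$ for their mFDR curve, expressed on the Lfdr scale. If $Q(1)\le\alpha$, then $\bd_\rho$ rejects everything and is optimal with no conditions. Otherwise, their proof takes $Q$ to be continuous on $[\alpha,1]$ and solves $Q(t_L)=\alpha$. An atom at $t>\alpha$ makes $Q$ jump, because $Q(t-)<t$ when $r(\alpha)>0$. Their continuity requirement is therefore (C2).

Their proof also makes two uses of uniformity in $m$. It concludes from $Q(\alpha)<\alpha$ that the random threshold is at least $\alpha$ with probability tending to one. It then concludes, from the convergence of $Q$ to $\alpha$ at that threshold, that the power is asymptotically that of $\bd^{t_L}$. Properties (i) and (ii) below are what these two steps require.

\begin{proposition}\label{prop2}
Assume (C1), (C2), and $Q(t_L)=\alpha$ for some $t_L\ge\alpha$ depending on $m$. Suppose that
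\begin{enumerate}
\item[(i)] $\limsup_mQ(\alpha)<\alpha$;
\item[(ii)] $\ETP(\bd^{t_m})\ge\{1-o(1)\}\ETP(\bd^{t_L})$ whenever $t_m\ge\alpha$ and $Q(t_m)\to\alpha$.
\end{enumerate}
Then (C3) holds.
\end{proposition}

Thus Theorem \ref{thm1} covers the models in which these steps of the original argument are justified. Proposition \ref{prop2} serves only for this comparison and is not used in any other proof.

\subsection{Validity of the oracle and data-driven procedures}\label{sec:valid}

The data-driven procedure (Algorithm 4 of QGX) divides the hypotheses at random into two halves. On each half it runs $\rho$-BH with densities, weights and proportions $\hat\pi_i$ estimated from the other half, with $\hat\pi_i$ replacing $\pi(s_i)$ in the first sum in \eqref{eq:V}. The two sets of rejections are then pooled. Let $D=\sum_i\{\hat\pi_i-\pi(s_i)\}_+$. For the procedure with predetermined $g$ and $w_i$ and known proportions, let $D=0$.

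\begin{theorem}\label{thm2}
Under Model \eqref{model}, let $\bd$ be either of these procedures. If $\ER(\bd)\to\infty$ and $E(D)=o\{\ER(\bd)\}$, then $\bd$ is valid.
\end{theorem}

\begin{remark}
Theorem \ref{thm2} contains Theorems 5 and 7 of QGX. Their Assumption (A5) states that $q_{(k)}\ge\nu$ and $\sum_iP(q_i\le\nu)\to\infty$ for some $\nu>0$, which gives $\ER(\bd)\to\infty$. In the data-driven case, their (A9) gives $\ER(\bd)\ge cm$ in the same way, for a constant $c>0$. They also assume $\sup_iE(\hat\pi_i-\tilde\pi_i)^2\to0$ for some $\tilde\pi_i\le\pi(s_i)$, which gives $E(D)=o(m)$ by the Cauchy--Schwarz inequality. Their Assumptions (A6), (A7), (A10) and (A11) are not needed.
\end{remark}

\begin{remark}
Under (C1)--(C3), Theorem \ref{thm1} with $\bd=\bd^\alpha$ gives $\ER(\bd_\rho)\to\infty$. Hence $\bd_\rho$ is itself valid, and it is asymptotically optimal among valid rules.
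\end{remark}

\section{Examples}\label{sec:ex}

In this section, we show that neither (C2) nor (C3) can be deleted from Theorem \ref{thm1}. Throughout, $\alpha<1/2$. The $L_i$ can be given any laws on $(0,1)$. Indeed, for measurable $\ell_i:(0,1)\to(0,1)$, take $s_i=i$ and
\[
1-\pi(i)=\int_0^1\ell_i,\qquad f_0(\cdot|i)=\frac{\ell_i}{1-\pi(i)},\qquad f_1(\cdot|i)=\frac{1-\ell_i}{\pi(i)}.
\]
Then $X_i$ is uniform on $(0,1)$ and $L_i=\ell_i(X_i)$.

\subsection{Ties}

Let each $L_i$ equal $\alpha/2$ or $2\alpha$ with equal probabilities. Then $r(\alpha)=m/2$ and $S=\alpha m/4$, so (C1) and (C3) hold. Since $v(2\alpha)=5\alpha m/4>\alpha m$, the rule $\bd_\rho$ never rejects a hypothesis with $L_i=2\alpha$.

Let $\bd$ reject $H_{0,i}$ when $L_i=\alpha/2$ or $i$ is even. Then
\[
\EFP(\bd)-\alpha\ER(\bd)=-\alpha m/4+\alpha\lfloor m/2\rfloor/2\le0,
\]
so $\bd$ is valid. However, $\ETP(\bd)-\ETP(\bd_\rho)\ge\lfloor m/2\rfloor(1-2\alpha)/2$, and hence $\limsup_m\ETP(\bd_\rho)/\ETP(\bd)<1$.

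\subsection{Lack of uniformity}

Let $L_i$ be uniform on $(0,\alpha)$ for $i\in\{1,2,4,8,\ldots\}$. For all other $i$, let $L_i$ be uniform on $(\alpha+\alpha/\sqrt{i+1},\ \alpha+\alpha/\sqrt{i})$. Then $n=r(\alpha)=1+\lfloor\log_2m\rfloor$, so (C1) and (C2) hold. The rule $\bd$ that rejects everything has $\EFP(\bd)\le\alpha m+2\alpha\sqrt m$. It is therefore valid, and $\ETP(\bd)$ is of order $m$.

Suppose $\bd_\rho$ rejects $j\ge1$ hypotheses of the second kind. Their intervals are disjoint, so at least $j-1$ of those intervals lie entirely below $L_{(k)}$. By \eqref{eq:rule},
\[
\alpha(j-1)\Big(1+\frac1{\sqrt{m+1}}\Big)\le v(L_{(k)})\le\alpha k\le\alpha(j+n),
\]
which gives $j-1\le(n+1)\sqrt{m+1}$. Thus $\bd_\rho$ makes $O(\sqrt m\log m)$ rejections, and $\ETP(\bd_\rho)/\ETP(\bd)\to0$.

\section{Discussions}\label{sec:disc}

Optimality is a one-sided statement, and it is enough to exhibit one good cutoff that the procedure is likely to pass. Taking that cutoff from the competitor removes the need for the oracle threshold, for monotonicity and inversion of $Q$, and for any uniform law of large numbers.

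Proposition \ref{prop1} also shows what remains true without (C3): the procedure matches any given valid rule after a vanishing increase of its nominal level. Assume (C1) and (C2), let $\bd$ be valid, and put $\beta_m=\max\{\alpha,\mFDR(\bd)\}$. The rule $\phi_i=\max(\delta_i,\delta_i^\alpha)$ has mFDR at most $\beta_m$, and $\ER(\bp)=r(t)$ for some $t\ge\alpha$. Run the procedure at level $\beta_m+r(\alpha)^{-1/3}$, which tends to $\alpha$. For large $m$, it loses at most $r(\alpha)^{2/3}$ expected true positives relative to $\bp$. This loss is negligible, because $\ETP(\bp)\ge\max\{\ETP(\bd),(1-\alpha)r(\alpha)\}$.

Finally, $\rho$-BH is the BH procedure applied to the statistics $V(q_i)/m$, which behave as p-values only on average over $i$. For such compound p-values, \citet{armstrong2022} proves asymptotic FDR control and \citet{barber2025} give finite-sample FDR bounds. Theorem \ref{thm2} is a counterpart for the mFDR. Its proof is the standard exponential moment bound for an expected maximum. \citet{katsevich2020} use related exponential bounds to control false discoveries along a path of rejection sets.

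\appendix

\section{Proofs of Main Theorems and Propositions}

\subsection{Proof of Proposition \ref{prop1}}\label{pf:prop1}

\begin{proof}
Write $r=r(t)$. We may assume $r>0$, since otherwise $\ETP(\bp)=0$. For every $i$ we have $(L_i-t)(\delta_i^t-\phi_i)\le0$. Sum over $i$ and take expectations. As $\ER(\bd^t)=\ER(\bp)$, Equation \eqref{eq:efp} gives
\[
v(t)\le\EFP(\bp)\le\beta r,\qquad\text{and hence}\qquad\ETP(\bd^t)\ge\ETP(\bp).
\]

Let $N=\sum_i\delta_i^t$. If $N\ge\beta r/\alpha$, then either $N=0$, or $v(L_{(N)})\le v(t)\le\alpha N$ and so $k\ge N$ by \eqref{eq:rule}. In both cases $\bd_\rho$ makes every rejection that $\bd^t$ makes. If $N<\beta r/\alpha$, it misses at most $\beta r/\alpha$ of them. Since $N$ is a sum of independent indicators, it has mean $r$ and variance at most $r$. By Chebyshev's inequality,
\[
\ETP(\bd^t)-\ETP(\bd_\rho)\le\frac{\beta r}{\alpha}\,P\Big(N<\frac{\beta r}{\alpha}\Big)\le\frac{\beta r}{\alpha}\cdot\frac{r}{(r-\beta r/\alpha)^2}=\frac{\alpha\beta}{(\alpha-\beta)^2}.\qedhere
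\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf:thm1}

\begin{proof}
Summing $(b-L_i)\delta_i\le\I(L_i\le b)$ and taking expectations gives $\{b-\mFDR(\bd)\}\ER(\bd)\le r(b)$. By validity and (C3), it follows that $\ER(\bd)=O(S)$.

Fix $\epsilon\in(0,1)$. Let $\phi_i=1$ if $L_i\le\alpha$, and $\phi_i=(1-\epsilon)\delta_i$ otherwise. In either case,
\[
(L_i-\alpha)\phi_i\le(1-\epsilon)(L_i-\alpha)\delta_i-\epsilon(\alpha-L_i)_+.
\]
Therefore
\[
\EFP(\bp)-\alpha\ER(\bp)\le(1-\epsilon)\{\mFDR(\bd)-\alpha\}\ER(\bd)-\epsilon S\le o(S)-\epsilon S.
\]
Also $r(\alpha)\le\ER(\bp)\le r(\alpha)+\ER(\bd)=O(S)$. Hence there is a constant $\beta<\alpha$ such that $\mFDR(\bp)\le\beta$ for all large $m$.

By (C2), $r$ is continuous on $[\alpha,1]$. Since $r(\alpha)\le\ER(\bp)\le m=r(1)$, some $t$ has $r(t)=\ER(\bp)$. Proposition \ref{prop1} now gives $\ETP(\bd_\rho)\ge\ETP(\bp)-O(1)$. By (C1), $\ETP(\bp)\ge(1-\alpha)r(\alpha)\to\infty$, so
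\[
\ETP(\bd_\rho)\ge\{1-o(1)\}\ETP(\bp)\ge\{1-o(1)\}(1-\epsilon)\ETP(\bd).
\]
As $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop2}}

\begin{proof}
The function $h(t)=\alpha r(t)-v(t)=E\sum_i(\alpha-L_i)\I(L_i\le t)$ is nonincreasing on $[\alpha,1]$, with $h(\alpha)=S\le r(\alpha)$ and $h(t_L)=0$.

Suppose that $r(t_L)/r(\alpha)\to\infty$ along a subsequence. For large $m$ in that subsequence, use (C2) to choose $t_m\in[\alpha,t_L]$ with $r(t_m)=r(t_L)/2$. For other $m$, put $t_m=t_L$. Then $\alpha-Q(t_m)=h(t_m)/r(t_m)\to0$. Since $\ETP(\bd^t)=r(t)\{1-Q(t)\}$, we get $\ETP(\bd^{t_m})/\ETP(\bd^{t_L})\to1/2$ along the subsequence, contrary to (ii).

Hence $r(t_L)=O(r(\alpha))$. By (i) and the identity $S=\{\alpha-Q(\alpha)\}r(\alpha)$, there is a constant $C$ with $0<r(t_L)\le CS$ for large $m$. Now
\[
S=h(\alpha)-h(t_L)\le(t_L-\alpha)r(t_L)\le C(t_L-\alpha)S.
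\]
Thus $b=\alpha+1/C$ satisfies $b\le t_L$, and $r(b)\le r(t_L)\le CS$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

We use the following lemma, which is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem1}
Let the pairs $(q_i,\theta_i)$ be independent, and let $V(x)=\sum_iP(\theta_i=0,\ q_i\le x)$. Let $\widehat V$ be a deterministic function with $V\le\widehat V+d$ for a constant $d\ge0$. Let $\bd$ reject when $q_i\le q_{(k)}$, where $k=\max\{j:\widehat V(q_{(j)})\le\alpha j\}$. Then, for every $\lambda\in(0,1]$,
\[
\EFP(\bd)\le(\alpha+2\lambda)\ER(\bd)+2d+C_\lambda,\qquad C_\lambda=\lambda^{-1}\log(1+\lambda^{-2}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
For the procedure with predetermined inputs, apply Lemma \ref{lem1} with $\widehat V=V$ and $d=0$.

For the data-driven procedure, consider one half $I$, and condition on the split and on the data in the other half. The estimates used on $I$ are then fixed, and the pairs $(X_i,\theta_i)$, $i\in I$, keep their joint law. The procedure uses $\widehat V(x)=\sum_{i\in I}(1-\hat\pi_i)c_i(w_ix)$. Since $0\le c_i\le1$, Lemma \ref{lem1} applies with $d=\sum_{i\in I}\{\hat\pi_i-\pi(s_i)\}_+$. Take expectations and add the bounds for the two halves.

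For both procedures we obtain
\[
\EFP(\bd)\le(\alpha+2\lambda)\ER(\bd)+2E(D)+2C_\lambda.
\]
Divide by $\ER(\bd)$, let $m\to\infty$, and then let $\lambda\to0$.
\end{proof}

\section{Proof of Lemma \ref{lem1}}\label{app:lemma}

\begin{proof}
For $j\ge0$, let $F_j=\#\{i:\theta_i=0,\ V(q_i)\le\alpha j+d\}$. Because $V$ is nondecreasing, the set $\{x:V(x)\le\alpha j+d\}$ is an initial interval. The mean of $F_j$ is the supremum of $V$ over this interval, or zero if it is empty. Hence $E(F_j)\le\alpha j+d$. As $F_j$ is a sum of independent indicators,
\[
E(e^{\lambda F_j})\le\exp\{(e^\lambda-1)(\alpha j+d)\}.
\]
Put $\gamma=\alpha(e^\lambda-1)+\lambda^2$. By Jensen's inequality,
\[
e^{\lambda E(F_k)-\gamma E(k)}\le E(e^{\lambda F_k-\gamma k})\le\sum_{j\ge0}E(e^{\lambda F_j-\gamma j})\le\frac{e^{(e^\lambda-1)d}}{1-e^{-\lambda^2}}\le e^{(e^\lambda-1)d}(1+\lambda^{-2}).
\]
Taking logarithms and using $e^\lambda-1\le\lambda+\lambda^2$ gives $E(F_k)\le(\alpha+2\lambda)E(k)+2d+C_\lambda$.

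Every rejected hypothesis has $V(q_i)\le V(q_{(k)})\le\alpha k+d$, so there are at most $F_k$ false positives. There are also at least $k$ rejections, and the lemma follows.
\end{proof}

\end{document}
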